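# The Price of Truncating the Age of Channel State Information in Throughput Maximization over Markovian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Base Station (BS) that serves $N$ users over independent Markovian channels, schedules $M$ of them per time-slot on average, and observes a channel only when it uses it. The last observed Channel State Information (CSI) and its age (AoCSI) form a sufficient statistic. To obtain a finite state space, the age is commonly truncated at a level $\Gamma$, which is usually justified by taking $\Gamma$ larger than the mixing time. We determine what truncation costs with no assumption on mixing or on the number of channel states. Let $x=N/(M\Gamma)$, and let each user be scheduled by a randomized rule that sees only its last CSI and truncated AoCSI. The worst-case ratio of the optimal throughput to the best throughput of such rules is at most $1+x$, and it equals $(1+o(1))\ln x\ln\ln x$ as $x\to\infty$. For reversible channels, the ratio is $O(\ln\ln x)$, and birth–death channels attain this order whenever $\Gamma\le x$. For positively correlated ON/OFF channels, its supremum is exactly $1.2984\ldots$ for every $\Gamma$. The case $\Gamma=1$ measures the value of knowing the AoCSI at all.

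## I. Introduction

A BS that obtains CSI from transmission feedback must schedule with outdated information. Ornee, Kam, and Shroff [1] describe each user by its last observed CSI and the *Age of Channel State Information (AoCSI)*. They truncate the AoCSI at a large value $\Gamma$ and learn a scheduler on the resulting finite state space. Their regret bound grows linearly in $\Gamma$, so a small $\Gamma$ is desirable.

The throughput lost by truncation is not quantified in [1]. The usual argument is that an observation older than the mixing time is useless. This argument gives no guidance when the mixing time is unknown, and it says nothing when $\Gamma$ is smaller than the mixing time. In particular, sufficiency of the AoCSI does not tell us whether the AoCSI is needed. We therefore ask:

> *How much throughput can be lost when the AoCSI is truncated at $\Gamma$, or ignored altogether, if the channels may have arbitrarily many states and mix arbitrarily slowly?*

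The answer is governed by
$$x=\frac{N}{M\Gamma},$$
the length of a round-robin cycle divided by the truncation level. Our contributions are as follows.

- We reduce the problem to flows of waiting-time distributions and show that truncation costs a factor of at most $1+x$ (see Theorem 1). Our throughputs remain attainable under a per-slot constraint in large systems (see Theorem 2).
- For arbitrary Markovian channels, the worst-case factor is $(1+o(1))\ln x\ln\ln x$, including the leading constant (see Theorem 3). Randomization is essential, since deterministic rules can lose a factor $x$ (see Remark 1).
- For reversible channels, the factor drops to $O(\ln\ln x)$. It is nevertheless unbounded: a birth–death channel gives a matching lower bound for $\Gamma\le x$ (see Theorem 4).
- For positively correlated ON/OFF channels, ignoring the AoCSI retains at least $77.0\%$ of the optimal throughput. No fixed $\Gamma$ improves the exact constant (see Theorem 5).

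## II. Related Work

Scheduling over Markovian channels is a Restless Multi-armed Bandit, usually studied through Whittle's relaxation [2]. Truncated age or belief spaces are used for ON/OFF channels in [3], [4], for multi-state sources in [5], and for learning in [1], [6]. The guarantees in [3]–[6] rely on old beliefs being close to the stationary distribution, so they depend on the channel statistics. Our bounds are uniform over the statistics and apply far below the mixing time. For ON/OFF channels, we use the optimal single-user policy found by Guha, Munagala, and Shi [7].

The closest comparisons between memoryless and timed sampling concern monitoring. Periodic and random polling of web pages are compared in [8], [9], and the constant in Theorem 5 is also the largest ratio of the two corresponding freshness formulas. For event detection, [10] proves that memoryless probing is within a factor of two of optimal. There, the polling rates are fixed for each source. In our problem, each observation determines the next waiting time, and the gap is unbounded. We are not aware of earlier bounds on this gap for multi-state channels.

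Several of our tools are known. Lemma 1 is the standard occupation-measure argument for semi-Markov decision processes [11]. The priority order in Theorem 2 follows the ID policy of Hong, Xie, Chen, and Wang [12]. Lemma 3 builds on an entropy inequality of Miclo [13] and on Starr's maximal inequality [14], which Basu, Hermon, and Peres [15] applied to mixing times.

## III. Model and Problem Formulation

### A. System Model

The CSI $C_n(t)$ of user $n$ is a stationary, irreducible, finite Markov chain with known transition matrix $P_n$ and stationary distribution $\pi_n$. The channels are independent and may differ across users. If user $n$ is scheduled in slot $t$, written $a_n(t)=1$, the BS earns throughput $h_n(C_n(t))\ge0$ and then observes $C_n(t)$. We call such a slot a *sample*.

All channels are observed in slot $0$. The AoCSI $\Delta_n(t)\ge1$ is the time since the last sample before $t$. We write $\rho=N/M>1$, so that $x=\rho/\Gamma$.

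### B. Problem Formulation

We use the long-run form of the relaxed problem in [1], [2]. Over all causal policies, define
$$J^*=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathbb E\big[a_n(t)h_n(C_n(t))\big]\tag{1}$$
$$\text{s.t.}\quad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathbb E[a_n(t)]\le M.\tag{2}$$
The long-run sampling rate of a user is called its *load*.

**Definition 1 (Truncated policy).** A *$\Gamma$-rule* schedules a user with last observed CSI $c$ and AoCSI $\delta$ with probability $s(c,\min\{\delta,\Gamma\})$, using independent coin tosses. A *$\Gamma$-truncated policy* assigns each user a $\Gamma$-rule or leaves it idle. The assignment may be made by a finite lottery at time $0$.

Let $J_\Gamma$ be the value of (1)–(2) over $\Gamma$-truncated policies.

**Definition 2 (Price of truncation).** The price $\Phi(\rho,\Gamma)$ is the supremum of $J^*/J_\Gamma$ over all systems with $N/M=\rho$ and $J^*>0$. Restricting the supremum to reversible channels gives $\Phi_{\rm rev}(\rho,\Gamma)$.

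Definition 1 describes the stationary policies of the decoupled per-user problems on the truncated state space. Our lower bounds concern this class. They do not cover schedulers that recover timing information from a global clock or from the states of other users.

## IV. Problem Simplification

We drop the index $n$ when discussing one user. The law $\mu$ of a waiting time $T\ge1$ is *$\Gamma$-admissible* if it has finite mean $\bar\mu$ and its hazard $\mu(T=\delta\mid T\ge\delta)$ is constant for $\delta\ge\Gamma$, wherever defined. Geometric laws and laws on $\{1,\dots,\Gamma\}$ are admissible. Every admissible law is a mixture of constants at most $\Gamma$ and of $\Gamma-1$ plus a geometric variable on $\{1,2,\dots\}$.

Write $P^\mu=\sum_\tau\mu(\tau)P^\tau$. A *$\Gamma$-flow* is a finitely supported family $y(c,\mu)\ge0$, indexed by states and admissible laws, such that
$$\sum_\mu y(c',\mu)=\sum_{c,\mu}y(c,\mu)P^\mu(c,c')\ \ \text{for all }c',\qquad\sum_{c,\mu}y(c,\mu)\bar\mu=1.\tag{3}$$
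Its load is $a=\sum y(c,\mu)$ and its throughput is $R=\sum y(c,\mu)h(c)$. Every flow satisfies
$$\pi=\sum_{c,\mu}y(c,\mu)\sum_{t\ge0}\mu(T>t)P^t(c,\cdot),\tag{4}$$
because (3) makes the right side a $P$-invariant probability vector.

**Lemma 1.** *(i) The pairs $(a,R)$ attainable for one user by $\Gamma$-truncated policies are the convex combinations of $(0,0)$ and pairs of $\Gamma$-flows. Rules with a single recurrent class suffice.*

*(ii) Let $C(t)$ be Markov with respect to a filtration $(\mathcal F_t)$, and let the sample times $0=T_0<T_1<\cdots$ be stopping times. Suppose that, given $\mathcal F_{T_k}$, the gap $T_{k+1}-T_k$ is independent of the future of the channel and has a law from a fixed finite set of admissible laws. Then every limit point of the expected time-averaged pair $(a,R)$ is the pair of a $\Gamma$-flow.*

*Proof.* See Appendix A. ∎

Thus we may design samplers that inspect the entire past at every sample. Only their waiting-time laws are restricted.

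**Theorem 1.** *For all $\rho$ and $\Gamma$, we have $\Phi(\rho,\Gamma)\le1+x$.*

*Proof.* See Appendix B. ∎

Hence $\Gamma=\lceil N/(M\epsilon)\rceil$ loses at most a fraction $\epsilon$ of the throughput, whatever the mixing time.

**Remark 1.** Without per-slot coin tosses, Theorem 1 is nearly tight. A deterministic $\Gamma$-rule either stops sampling or has load $a\ge1/\Gamma$. For integer $\rho$, consider a channel that cycles through $\rho$ states, of which one has throughput $1$ and the others $0$. Then $R\le a/x$, so such rules earn at most $M/x$ in total, while $J^*=M$.

**Theorem 2.** *Take $r$ independent copies of every user, and allow at most $rM$ transmissions in each slot. For every $\epsilon>0$ and all large $r$, throughput $r(J_\Gamma-\epsilon)$ is attainable by letting users request service through $\Gamma$-rules and granting the requests in a fixed order.*

*Proof.* See Appendix C. ∎

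By Theorem 1, $J^*$ can also be approached in this way by taking $\Gamma$ large. Both sides of our comparison are therefore attainable under the per-slot constraint.

## V. Design and Performance of Truncated Policies

### A. Tracking a Timer

We first describe a desired schedule by a timer, and then follow the timer using admissible waits. Fix $L\ge\Gamma$, $K\ge8$, and $0<\gamma\le1/2$. Let $U(t)$ and $U'(t)$ be independent uniform variables on $[0,1]$, independent of the channel.

**Definition 3 (Timer).** A *timer* is a stationary finite Markov chain $Z(t)$ that includes $C(t)$ and determines a countdown $D(t)\in\{1,\dots,L\}$ and a hazard $\eta(t)\in[0,1]$. Slot $t+1$ is a *ring* if $U(t+1)\le\eta(t)$. Given the past, $C(t+1)$ has law $P(C(t),\cdot)$. Then $Z(t+1)$ is generated from $Z(t)$, $C(t+1)$, the ring indicator, and fresh coin tosses. We require:

- **(T1)** $D(t+1)\ge D(t)-1$, unless $t+1$ is a ring.
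- **(T2)** $\eta(t)\le\gamma^2K/D(t)$ whenever $D(t)\ge2$.
- **(T3)** If $D(t)\le\Gamma$, the next ring is at most $\Gamma$ slots away, and its time is a function of $Z(t)$ and $U(t+1),U(t+2),\dots$.

Define $\sigma(d)=\min\{1,K/\max(d,\Gamma)\}$.

> **Algorithm 1: Tracking sampler.** After a sample in slot $t$, set $d=D(t)$.
> 1. If $d\le\Gamma$, take the next sample at the next ring.
> 2. Otherwise, take it in the first slot whose coin is at most $\sigma(d)$. The coin is $U$ during the next $\lfloor(1-\gamma)d\rfloor$ slots, called the *window*, and $U'$ afterwards.

**Lemma 2.** *Suppose a timer has ring rate $a$, and sampling at its rings earns throughput $R$. Let $j=\Pr(D(t+1)>D(t))$. Then there is a $\Gamma$-flow with load at most $\mathbb E\,\sigma(D(t))+a+j$ and throughput at least $(1-\varepsilon)R$, where*
$$\varepsilon=11Ke^{-(1-\gamma)^2K}\big(4+\ln(L/\Gamma)\big).\tag{5}$$

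*Proof.* See Appendix D. ∎

### B. Arbitrary Channels

**Theorem 3.** *As $x\to\infty$, uniformly in $\Gamma$,*
$$\Phi(\rho,\Gamma)=(1+o(1))\ln x\,\ln\ln x.$$

*Proof.* See Appendix E. ∎

The sampler approaches each deadline through about $\ln x$ time scales. It takes about $\ln\ln x$ samples per scale so that it is unlikely to overshoot on any of them. The lower bound shows that neither factor can be saved.

### C. Reversible Channels

Finite-state fading models often allow transitions only between adjacent SNR levels, which makes them reversible. For such channels, we show that exact deadlines can be replaced by random ones *without changing the distribution of the observed states*. On average, only a bounded number of scales must then be tracked.

For $f\ge0$ on the state space, write $|f|=\sum_c\pi(c)f(c)$ and $S(f)=\sum_c\pi(c)f(c)\ln f(c)$. By reversibility, one channel step moves mass with density $f$ relative to $\pi$ to mass with density $Pf$.

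**Lemma 3.** *Let $P$ be reversible.*

*(i) For finitely many $f_t\ge0$, we have $S(\sum_tP^tf_t)\le S(\sum_tf_t)+2\sum_t|f_t|$.*

*(ii) Let $b\ge0$, let $w\ge1$ be an integer, and put $g=P^{66w}b$. There are functions $f_0,\dots,f_{w-1}$ such that*
$$0\le f_v\le g,\qquad P^{2v}f_v=f_0,\qquad|f_0|\ge\frac{|b|}2-\frac{S(b)-S(g)}4.$$

*Proof.* See Appendix F. ∎

Part (ii) lets us randomize the deadline of a constant fraction of the mass, unless its entropy $S$ drops quickly. Part (i) limits the total entropy drop in steady state.

**Theorem 4.** *There are absolute constants $c_1,c_2,x_0>0$ such that, for $x\ge x_0$,*
$$\Phi_{\rm rev}(\rho,\Gamma)\le c_2\ln\ln x.$$
*If also $\Gamma\le x$, then $\Phi_{\rm rev}(\rho,\Gamma)\ge c_1\ln\ln x$. The lower bound holds for identically distributed birth–death channels with a monotone throughput function.*

*Proof.* See Appendix G. ∎

## VI. Special Case: ON/OFF Channel

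Suppose $C_n(t)\in\{0,1\}$ and $h_n(c)=c$. Let $p_n=P_n(1,1)$ and $r_n=P_n(0,1)$, and assume positive correlation, that is, $0<r_n<p_n<1$. Define
$$\kappa=\max_{z>0}\,(1-e^{-z})(1+1/z)=1.2984\ldots$$

**Theorem 5.** *For every $\Gamma\ge1$, the supremum of $J^*/J_\Gamma$ over all $N$, $M$, and positively correlated ON/OFF channels equals $\kappa$.*

*Proof.* See Appendix H. ∎

The upper bound uses only the last ACK/NACK bit. A user is scheduled again after an ACK, and with a fixed probability in each slot after a NACK.

## VII. Conclusion

We determined the worst-case cost of truncating the AoCSI in per-user scheduling rules. A truncation level of order $N/M$ is necessary and sufficient for a constant-factor guarantee over all Markovian channels. Below that level, the price grows as $\ln x\ln\ln x$ in general and as $O(\ln\ln x)$ for reversible channels, which is tight for $\Gamma\le x$. It stays bounded for positively correlated ON/OFF channels. The price for schedulers with a global clock, and the regret of learning the best truncated policy, remain open.

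## Appendix A: Proof of Lemma 1

(i) Under a rule, the current CSI, the last observed CSI, and the truncated AoCSI form a finite Markov chain. Each recurrent class either has no samples or has stationary sampling frequencies that satisfy (3). This proves one inclusion.

Conversely, take a flow $y$. For each state $c$ in its support, choose $\mu_c$ with $y(c,\mu_c)>0$. By (3), these states are closed under the kernel $P^{\mu_c}(c,\cdot)$. A suitably scaled invariant measure of one recurrent class is a flow $y'$ that uses one law per state. Subtract the largest multiple of $y'$ that leaves $y$ nonnegative, and repeat. The support shrinks each time, so $y$ is a convex combination of such flows.

To realize $y'$, let $s(c,\cdot)$ be the hazard of $\mu_c$ on its recurrent class, and let $s=1$ elsewhere. Irreducibility ensures that the class is reached.

(ii) Let $Ty_T(c,\mu)$ be the expected number of samples before time $T$ that observe $c$ and use the law $\mu$. The first equation of (3) holds for $y_T$ up to an error $1/T$.

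Moreover, $T\sum y_T(c,\mu)\bar\mu$ is the expected time of the first sample at or after $T$. It exceeds $T$ by at most the expected maximum of the first $T$ gaps. This is $o(T)$, since there are finitely many laws and each has finite mean. Every limit point of $y_T$ is therefore a flow. ∎

## Appendix B: Proof of Theorem 1

Fix a feasible policy and an integer $L$. Add samples of every user at all multiples of $L$, and let the original policy ignore them. For user $n$, include in $\mathcal F_0$ the policy's coin tosses and the entire paths of the other channels. Each gap is then at most $L$ and is determined when it begins. Lemma 1(ii), applied along a common subsequence, gives the following fact:

**(F)** *There are flows, using only deterministic waits at most $L$, whose total load is at most $M(1+\rho/L)$ and whose total throughput is at least that of the policy.*

Take $L=\Gamma$, apply Lemma 1(i), and leave each user idle with probability $x/(1+x)$. ∎

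## Appendix C: Proof of Theorem 2

A unique stationary distribution is continuous under perturbation of a finite chain. By Lemma 1(i), we can therefore choose a truncated policy with throughput at least $J_\Gamma-\epsilon/2$, load at most $M-3\zeta$, and all probabilities at least $s_0$, for some $\zeta,s_0>0$.

In an *ideal* system, each copy runs this policy independently, in steady state, without refusals. Couple the real system to it through the same channels, lotteries, and uniform coins. The real and ideal information states of a user agree after a granted request with coin at most $s_0$. They continue to agree until a request of that user is refused.

Split the users, in priority order, into a bounded number of blocks of size at most $\zeta r$. Let $p_k(r)$ be the limit superior over $t$ of the probability of a refusal in the first $k$ blocks in slot $t$. We prove $p_k(r)\to0$ as $r\to\infty$ by induction, starting from $p_0=0$.

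For every $\ell$, the limit superior of the expected number of disagreeing users in the first $k$ blocks is at most
$$rN\big((1-s_0)^\ell+\ell p_k(r)\big).$$
This number is thus $o(r)$. By Chebyshev's inequality, the ideal system makes more than $r(M-2\zeta)$ requests with probability $O(1/r)$. With probability tending to one, the first $k$ real blocks therefore make at most $r(M-\zeta)$ requests, and block $k+1$ is fully served.

After the last block, the displayed bound shows that the two throughputs differ by $o(r)$. ∎

## Appendix D: Proof of Lemma 2

Run Algorithm 1 from slot $0$. Given the past at a sample, the next gap is geometric or at most $\Gamma$, and it is independent of the future of the channel. By Lemma 1(ii), it suffices to bound the load and throughput of this sampler.

*Load.* Consider slot $t+1$, and let $t'\le t$ be the latest sample.

- If $D(t')\le\Gamma$, a sample in slot $t+1$ is a ring.
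- If $D(t')>\Gamma$ and $D(t)\le D(t')$, a sample has conditional probability $\sigma(D(t'))\le\sigma(D(t))$.
- Otherwise, $D$ has increased during $(t',t]$. We charge the sample to that increase, and no increase is charged twice.

Adding the three cases gives the load bound.

*Throughput.* Condition on the entire timer path and its rings. The variables $U(t)$ remain independent, each uniform on either $[0,\eta(t-1)]$ or $(\eta(t-1),1]$. Fix a ring $t^*$. We show that it is missed with conditional probability at most $\varepsilon$.

Consider a sample at $t<t^*$, and put $d=D(t)$, $s=\sigma(d)$, and $n=t^*-t$. It *skips* $t^*$ if the next sample is later than $t^*$. This is impossible if $d\le\max(\Gamma,K)$, so assume $d>\max(\Gamma,K)$, which gives $s=K/d$.

By (T1), the countdown preceding each slot of the window is at least $\gamma d+1$, up to and including the first ring. By (T2), the corresponding hazards are at most $\gamma s$. If the window contains a ring, the next sample therefore comes no later than the first ring, and $t^*$ is not skipped.

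Call the sample *risky* if its window contains no ring. Then $n>(1-\gamma)d\ge d/2$. Until the next sample, each slot is sampled with conditional probability $(s-\eta)/(1-\eta)$ or $s$, both of which lie in $[(1-\gamma)s,s]$. The skip probability is thus at most
$$e^{-(1-\gamma)Kn/d}\le e^{-(1-\gamma)^2K}(d/n)^2,\tag{6}$$
because $z^2e^{-(1-\gamma)Kz}$ decreases for $z\ge1-\gamma$.

Give slot $t^*-m$ the weight $\omega(m)=\min\{1/m,L/m^2\}$ for $m>\Gamma/4$, and give all other slots weight zero. The total weight is at most $4+\ln(L/\Gamma)$. Each sample *covers* the slots from itself up to, but excluding, the next sample.

For $0\le i\le d/(4K)$, a risky sample covers $t+i$ with probability at least $1-si\ge3/4$. Since $n-i>d/4$, this slot has weight at least $\omega(n)\ge d/(2n^2)$. The expected covered weight is therefore at least
$$\frac34\cdot\frac d{4K}\cdot\frac d{2n^2}\ge\frac{(d/n)^2}{11K}.\tag{7}$$
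Different samples cover disjoint sets of slots. Comparing (6) with (7) and summing over the samples gives (5). ∎

## Appendix E: Proof of Theorem 3

### A. Upper Bound

Fix $\gamma$. Take $K=(1-\gamma)^{-3}\ln\ln x$ and $L=\lceil\rho\ln x\rceil$, and consider a flow from (F), with load $a$.

After a ring in state $c$, draw $\tau$ with probability proportional to $y(c,\tau)$, set $D=\tau$, and count down. Put $\eta=1$ when $D=1$, and $\eta=0$ otherwise. By (3), this timer has a stationary version with the load and throughput of $y$. It satisfies (T1)–(T3), $j\le a$, and
$$\mathbb E\,\sigma(D)\le a\sum_{d\le L}\sigma(d)\le aK\big(1+\ln(L/\Gamma)\big).$$

We have $\ln(L/\Gamma)=(1+o(1))\ln x$, and $\varepsilon=o(1)$ in (5). Lemma 2 therefore preserves a fraction $1-o(1)$ of the total throughput, at total load $(1+o(1))MK\ln x$. An idling lottery restores (2). Letting $\gamma\to0$ proves the upper bound.

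### B. Lower Bound

Let $n=\lceil\rho\rceil$, $C(t+1)=C(t)-1\bmod n$, and $h(c)=\mathbf 1\{c=0\}$. Sampling only in state $0$ gives $J^*\ge N/n=(1-o(1))M$.

Fix $\epsilon>0$, let $x$ be large, and put
$$\ell=\ln x,\quad\beta=\frac{(\ln\ell)^2}{\ell},\quad\theta=\frac{(1+\epsilon)\beta}{\ln\ell},\quad F(d)=\frac\theta{10}\Big(\frac n{d+\ell\Gamma}\Big)^\beta.$$
Write the observed state as $d\in\{1,\dots,n\}$, so that state $0$ is written as $n$. After an admissible wait $T$, write the next observation as $d'\in\{0,\dots,n-1\}$. We claim that
$$\mathbb E[F(d');T\le d]\le(1+\theta)F(d),\qquad\mathbb E[F(d');T>d]\le\theta.\tag{8}$$
By linearity, it suffices to treat two cases.

*Case 1: $T\le\Gamma$ is constant.* If $T\le d$, then $F(d')/F(d)\le(1-1/\ell)^{-\beta}=1+o(\theta)$. Otherwise $d'\ge n/2$, so $F(d')\le\theta/5$.

*Case 2: $T=\Gamma-1+\lceil E\rceil$ with $E$ exponential.* Let $z$ be the rate of $E/d$. On $\{T\le d\}$, we have $E\le d$ and
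$$d'+\ell\Gamma\ge(1-1/\ell)(1-E/d)(d+\ell\Gamma).$$
The first expectation in (8) is thus at most $(1+o(\theta))F(d)I(z)$, where
$$I(z)=\int_0^1ze^{-zv}(1-v)^{-\beta}\,dv\le1-e^{-z}+\beta H(z),$$
$$H(z)=2\int_0^1ze^{-zv}\big((1-v)^{-1/2}-1\big)\,dv.$$
The inequality uses convexity in $\beta\in[0,1/2]$. The function $H$ is bounded by a constant $H_0$, and $zH(z)\to1$ as $z\to\infty$. If $z\le\ln(1/(\beta H_0))$, then $I(z)\le1$. Otherwise $I(z)\le1+(1+o(1))\beta/\ln\ell$. This proves the first bound.

Given $T>d$, the overshoot $T-d$ is a constant at most $\Gamma\le n/4$ plus a geometric variable. Reduce that variable modulo $n$ to $i\in\{1,\dots,n\}$. Its probabilities decrease in $i$, so each value $i>n/4$ has probability at most $4/n$. The values $i\le n/4$ give $d'\ge n/2$. Since $i\mapsto d'$ is a bijection,
$$\mathbb E[F(d')\mid T>d]\le\frac\theta{10}\Big(2+\frac4n\sum_{m=1}^n(n/m)^\beta\Big)\le\frac\theta{10}\Big(2+\frac4{1-\beta}\Big)\le\theta.$$
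This proves (8).

Put $G=\ln(1+F)$. By (8) and Jensen's inequality, $\mathbb E\,G(d')\le G(d)+\theta$. Sum this over any $\Gamma$-flow. By (3), all states except $0$ cancel, which leaves
$$R\,\big(G(0)-G(n)\big)\le\theta a.$$
Here $G(n)=o(1)$, and $G(0)\ge\beta(\ell-\ln\ell)+\ln(\theta/10)=(1-o(1))\beta\ell$. Lemma 1(i) gives $J_\Gamma\le(1+\epsilon+o(1))M/(\ell\ln\ell)$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix F: Proof of Lemma 3

The functional $S$ is convex, and it satisfies $S(Pf)\le S(f)$ and $S(f)+S(g)\le S(f+g)$. By the log-sum inequality,
$$S\Big(\sum_if_i\Big)\le\sum_iS(f_i)+\sum_i|f_i|\ln\frac1{p_i}\qquad\text{if }\sum_ip_i\le1.\tag{9}$$
We also use Starr's inequality [14], [15, Theorem 2.3]. For a reversible chain and $1<q<\infty$, it states that
$$\Big\|\sup_{t\ge0}|P^{2t}\psi|\Big\|_q\le\frac q{q-1}\|\psi\|_q,\tag{10}$$
where absolute values are pointwise and norms are taken under $\pi$.

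(i) First suppose only even $t$ occur. Put $f=\sum f_t$ and $F=\sum P^tf_t$. For $\psi\ge0$, we have $\langle F,\psi\rangle\le\langle f,\sup_tP^{2t}\psi\rangle$. Duality and (10) give $\|F\|_p^p\le p^p\|f\|_p^p$ for $p>1$, and equality holds at $p=1$. Differentiating there gives $S(F)\le S(f)+|f|$.

The same bound holds for odd $t$, after one more application of $P$. Merging the two parts by (9) adds at most $|f|\ln2$. This proves (i).

(ii) Every nonnegative random variable $X$ satisfies
$$\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX\ge\mathbb EX-(\mathbb E\sqrt X)^2.$$
Indeed, after scaling to $\mathbb EX=1$, Jensen's inequality bounds the left side below by $-2\ln\mathbb E\sqrt X$, which is at least the right side.

Put $g_t=P^tb$ and $Q=P^2$. Applying this inequality to one step of the chain gives
$$S(g_t)-S(g_{t+1})\ge\langle\sqrt{g_t},(I-Q)\sqrt{g_t}\rangle.$$
Hence there is a $t_0<64w$ for which $\phi=\sqrt{g_{t_0}}$ satisfies
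$$\mathcal E:=\langle\phi,(I-Q)\phi\rangle\le\frac{S(b)-S(g)}{64w}.$$

Split $\phi=\phi_1+\phi_2$, where $\phi_1$ is the projection on the eigenvalues of $Q$ that are at least $1-1/w$. Then $\|(I-Q)\phi_1\|_2^2\le\mathcal E/w$ and $\|\phi_2\|_2^2\le w\mathcal E$. Pointwise,
$$\Psi:=\max_{0\le v<w}|Q^v\phi-\phi|\le\sum_{v<w}|Q^v(I-Q)\phi_1|+|\phi_2|+\sup_v|Q^v\phi_2|.$$
By (10), $\|\Psi\|_2\le4\sqrt{w\mathcal E}$.

Let $f=\max(\phi-\Psi,0)^2$. For $v<w$, we have $g_{t_0+2v}\ge(Q^v\phi)^2\ge f$. Also $f\ge\phi^2/2-\Psi^2$, so $f$ has mass at least $|b|/2-16w\mathcal E$. The functions $f_v=P^{66w-t_0-2v}f$ have the required properties. ∎

## Appendix G: Proof of Theorem 4

### A. Upper Bound

Put $k=\lceil\ln\ln x\rceil$, $K=8k$, $\gamma=1/2$, $L=\lceil\rho\rceil$, and $L_0=400\max(k,\Gamma)$. Take a flow from (F), with load $a$, and let $q_\tau=y(\cdot,\tau)/\pi$. By (3),
$$u:=\sum_\tau q_\tau=\sum_\tau P^\tau q_\tau,\qquad|u|=a,\qquad\sum_\tau\tau|q_\tau|=1.$$
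We construct a timer whose rings have the same density $u$, and for which $\mathbb E\,\sigma(D)+j=O(ka)$.

*Step 1: A forest of random deadlines.* Class $0$ consists of the waits $\tau<L_0$. For $i\ge1$, class $i$ consists of the waits $L_i\le\tau<2L_i$, where $L_i=2^{i-1}L_0\le L$. The number of classes is $I\le2+\log_2(L/\Gamma)$.

A *node* consists of a density $b$, a countdown value $r$, and a list of widths $w_1,\dots,w_m$. Its *advance* is $Y=2\sum_lV_l$, where the $V_l$ are independent and uniform on $\{0,\dots,w_l-1\}$. Let $W$ be the largest value of $Y$. The root of class $i\ge1$ has $r=L_i$, no widths, and $b=\sum_{\tau\text{ in class }i}P^{\tau-L_i}q_\tau$.

A node is a leaf if $r<L_0$ or $W\ge r/400$. Otherwise, put $w=\lfloor r/(200k)\rfloor\ge2$ and $r'=r-66w$, and apply Lemma 3(ii) to $b$. The node has two children, both with countdown value $r'$:

- The first has density $f_0$, and $w$ is appended to its list.
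- The second has density $b'=g-\frac1w\sum_vf_v$, and its list is unchanged.

The forest is finite because $r$ decreases. Since $r'\ge2r/3>W+2w$, every node satisfies $W<r$. Each width $w_l$ of a node contributes $2(w_l-1)\ge w_l\ge r/(400k)$ to $W$. Hence no list has more than $k$ widths.

Define the *exit density* of a node as $e=\mathbb E\,P^{r-Y}b$. Because $P^{2v}f_v=f_0$, it equals the sum of the exit densities of its children. Together with $e_0=\sum_{\tau<L_0}P^\tau q_\tau$, the exit densities of all leaves therefore sum to $u$.

*Step 2: Bounding the depth.* Let $B$ be the sum of $|b|$ over internal nodes, and let $\mathcal D$ be the sum of $S(b)-S(g)$ over them. Convexity and superadditivity give
$$S(f_0)+S(b')\le\frac1w\sum_v\big(S(f_v)+S(g-f_v)\big)\le S(g).$$
Also $S(e)\le S(b)$ at each leaf. Telescoping, and then applying Lemma 3(i) to each root and to $e_0$, gives
$$\mathcal D+S(e_0)+\sum_{\rm leaves}S(e)\le S(u)+2a.$$

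Apply (9) with weight $1/I$ for $e_0$ and weight $2^{-\rm depth}/I$ for each leaf. Since $\sum_{\rm leaves}|e|\cdot{\rm depth}=B$, we obtain
$$\mathcal D\le(2+\ln I)a+B\ln2.$$
Each path takes a first child at most $k$ times. By Lemma 3(ii),
$$ka\ge\sum_{\rm internal}|f_0|\ge B/2-\mathcal D/4.$$
Combining the last two inequalities yields
$$B\le(4k+2+\ln I)a=O(ka).\tag{11}$$

*Step 3: The timer.* After a ring, draw $\tau$ and count down as in Appendix E. Waits in class $0$ are unchanged. Any other wait starts at the root of its class.

In an internal node the hazard is zero. When the countdown reaches $r'$, the timer inspects the current state $c$. For each $v<w$, with probability $f_v(c)/(wg(c))$, it sets $D=r'+2v$ and moves to the first child. With the remaining probability it moves to the second child. By induction, the mass that passes through $D=r$ in a node has density $b$.

In a leaf, use the hazard $\eta=\Pr(Y=D-1\mid Y\le D-1)$. The ring then comes $r-Y$ slots after $D=r$, with $Y$ independent of the channel, so its density is $e$.

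A move to a first child delays the countdown by $w-1$ slots on average, because all $f_v$ have equal mass. It also raises $\mathbb EY$ by $w-1$. Thus a ring with state distribution $\pi u/a$ is followed by one with the same distribution, after mean time $1/a$. The occupation measure of one such cycle, multiplied by $a$, is a stationary distribution of the timer. Its rings have density $u$, so they earn the throughput of $y$.

Condition (T1) is immediate. Condition (T3) holds because $D\le\Gamma$ occurs only in leaves and in class $0$. For (T2), put $V=\sum_lV_l$. Each $V_l$ has nonincreasing probabilities, so
$$m\Pr(V=m)=\sum_l\sum_{i=1}^m\Pr(V_l\ge i,\,V=m)\le k\sum_{i=1}^m\Pr(V=m-i).$$
At $D=2m+1$, this gives $\eta\le k/(m+k)\le2k/D=\gamma^2K/D$. At even $D$, the hazard is zero.

*Step 4: The load.* We sum $\sigma(D)$ along each part of a cycle, per unit mass.

- The countdown from $\tau$ to $L_i$ costs at most $K$.
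- An internal node, including its delay, takes at most $68w$ slots with $D\ge2r/3$. It costs at most $5$.
- A wait in class $0$, or a leaf with $r<L_0$, costs at most $L_0\min(1,K/\Gamma)\le400K$.
- In any other leaf, a value $d\le r$ is visited only if $Y<d$. The law of $V$ is symmetric and unimodal on $\{0,\dots,W/2\}$, so $\Pr(Y<d)\le4d/W$. The cost is at most $4Kr/W\le1600K$.

Hence $\mathbb E\,\sigma(D)\le1601Ka+5B$. The countdown increases only at rings and at internal nodes, so $j\le a+B$. Both bounds are $O(ka)$ by (11).

In (5), $\varepsilon=O(ke^{-2k}\ln x)=o(1)$. Lemma 2 therefore preserves at least half of the total throughput, at total load $O(kM)$. An idling lottery restores (2) and proves the upper bound.

### B. Lower Bound

Consider the birth–death chain on $\{0,\dots,n\}$ that moves down from $i$ with probability $i/(2i+1)$. Otherwise it moves up, or stays if $i=n$. Its stationary distribution is $\pi(i)=(2i+1)\pi_0$, where $\pi_0=(n+1)^{-2}$. Let $h(i)=\mathbf 1\{i=0\}$.

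Put $H=\sum_{i=1}^n1/i$ and $k=18\ln H$. For large $\rho$, choose a large $n$ with
$$\frac1{2\rho}\le6kH\pi_0\le\frac1\rho.\tag{12}$$
Then $H=(1/2+o(1))\ln\rho$.

*Step 1: A policy that uses the AoCSI.* Let $\varphi(i)=i^2+i+1$. Direct calculation gives $P\varphi\le\varphi+2$. After observing $i$, wait $\tau(i)=\lceil\varphi(i)/k\rceil$ slots, and take a flow of this policy.

For $t<\tau(i)$, Jensen's inequality gives $P^t(1/\varphi)(i)\ge1/(2\varphi(i))$. By (4),
$$\frac a{2k}\le\sum_i\frac{\pi(i)}{\varphi(i)}\le3H\pi_0.$$
So $a\le6kH\pi_0\le1/\rho$.

Start the chain at $i\ge1$, and let $m=\tau(i)-1\le3i^2/k$. For $\xi>0$, the function $F(l)=\cosh(\xi\max(i-l,0))$ satisfies $PF\le(\cosh\xi)F$, because downward steps have probability at most $1/2$. By optional stopping, the chain reaches $0$ within $m$ steps with probability at most
$$\inf_{\xi>0}2e^{m\xi^2/2-\xi i}\le2e^{-k/6}=2H^{-3}.$$

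From $0$, the expected number of visits to $0$ before reaching $i$ is $\sum_{l=1}^i1/l\le H$. Hence the expected number $v$ of visits to $0$ within $m$ steps from $i$ satisfies $v\le2H^{-3}(H+v)$, and so $v\le4H^{-2}$. Evaluating (4) at state $0$ gives $\pi_0-R\le4a/H^2=o(\pi_0)$. Therefore
$$J^*\ge(1-o(1))N\pi_0.\tag{13}$$

*Step 2: Every truncated policy.* Take a $\Gamma$-flow. For a pair $(c,\mu)$, let $\nu$ be the part of its contribution to (4) with $t\ge\Gamma$. Suppose $\nu\ne0$. Let $s\in(0,1)$ be the constant hazard of $\mu$, and put $\theta=s/(1-s)$. Then
$$\nu P\le(1+\theta)\nu,\qquad\sum_i\nu(i)\le y(c,\mu)/\theta.$$
By reversibility, $f(i)=\nu(i)/(2i+1)$ satisfies $Pf\le(1+\theta)f$.

Define $\xi>0$ by $\cosh\xi=1+\theta$, so that $\xi^2\le2\theta$. The function $\psi(i)=f(0)e^{\xi i}-f(i)$ vanishes at $0$ and satisfies $P\psi\ge(1+\theta)\psi$ below $n$. Summing this inequality gives, for $i<n$,
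$$(i+1)\big(\psi(i+1)-\psi(i)\big)\ge\theta\sum_{l\le i}(2l+1)\psi(l).$$
By induction $\psi\ge0$, that is, $f(i)\le f(0)e^{\xi i}$.

Put $A=\frac12\ln H$, $i_1=\lceil A\sqrt\Gamma\rceil$, and $\Lambda=\sum_{i=i_1}^n1/i$. The assumption $\Gamma\le x$ means $\Gamma\le\sqrt\rho$, so $\Lambda\ge H/3$ for large $x$. By convexity,
$$\sum_{1\le i\le A/\xi}\frac{e^{\xi i}-1}{i}\le e^A=\sqrt H.$$
For $i>A/\xi$, we have $f(i)/i\le\nu(i)/(2i^2)\le\theta\nu(i)/A^2$. Together these give
$$\sum_{i\ge i_1}\frac{\nu(i)}{i(2i+1)}\le(\Lambda+\sqrt H)\,\nu(0)+\frac{y(c,\mu)}{A^2}.\tag{14}$$

The terms of (4) with $t<\Gamma$ have total mass at most $\Gamma a$. They contribute at most $a/A^2$ to the same weighted sum, and they place mass at least $R$ on state $0$. Summing (14) over all pairs and adding these terms yields
$$\Lambda\pi_0\le(\Lambda+\sqrt H)(\pi_0-R)+2a/A^2.$$
Hence
$$R\le\frac{3\pi_0}{\sqrt H}+\frac{24a}{H(\ln H)^2}.$$
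Averaging over users and lotteries, and using (12), gives $J_\Gamma=O(N\pi_0/\ln H)$. Since $\ln H\ge\ln\ln x-O(1)$, comparison with (13) completes the proof. ∎

## Appendix H: Proof of Theorem 5

Put $\lambda=p-r$ and $B=\pi(1)/(1-p)$. Then $P^t(0,1)=\pi(1)(1-\lambda^t)$, and $P^t(1,0)\ge1-p$ for $t\ge1$.

Consider a policy that waits one slot after observing ON and a time $T$ after observing OFF. Between consecutive OFF observations, it earns $G=B(1-\mathbb E\lambda^T)$ on average. By the renewal-reward theorem,
$$a=\frac{1+G}{\mathbb ET+G},\qquad R=\frac G{\mathbb ET+G}.\tag{15}$$

*Upper bound.* For every nonnegative price per sample, throughput minus cost is maximized by idling or by such a policy with a constant $T=\tau$ [7, Lemma 2.4]. By convex duality, lotteries over these policies approach $J^*$.

Replace $\tau$ by a geometric time with mean $\tau$. This is a $1$-rule. Its value of $G$ is $G'=Bz/(1+z)$, where $z=\tau(1-\lambda)/\lambda$. Jensen's inequality gives $G'\le G$, and $\lambda^\tau\ge e^{-z}$ gives $G\le\kappa G'$. By (15), the load does not increase, and the throughput falls by a factor of at most $\kappa$. Hence $J^*\le\kappa J_1\le\kappa J_\Gamma$.

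*Lower bound.* Fix $\Gamma$, let $z$ attain $\kappa$, and let the integer $\rho$ tend to infinity. Put $\epsilon=z/\rho$, and give every user the channel with $\lambda=1-\epsilon$ and $\pi(1)=\epsilon^2$. Then $B\to0$. Taking $T=\rho$ in (15), with a vanishing idling probability, gives
$$J^*\ge(1-o(1))MB(1-e^{-z}).$$

In any $\Gamma$-flow, let $y_0\le a$ be the rate of OFF observations, and let $T$ be the wait that follows one. By (3),
$$y_0\,\mathbb ET\le1,\qquad R\le By_0\,\mathbb E[1-\lambda^T].$$
A constant wait at most $\Gamma$ has $1-\lambda^T\le\Gamma\epsilon$. A wait of $\Gamma-1$ plus a geometric variable with mean $m$ has $\mathbb E[1-\lambda^T]\le\Gamma\epsilon+\epsilon m/(\epsilon m+\lambda)$. Concavity in $m$, followed by monotonicity in $y_0$, gives
$$R\le Ba\Big(\Gamma\epsilon+\frac\epsilon{\epsilon+\lambda a}\Big).$$
The right side is increasing and concave in $a$. Averaging over users and lotteries therefore gives $J_\Gamma\le MB\big(z/(1+z)+o(1)\big)$, and $J^*/J_\Gamma\ge\kappa-o(1)$. ∎
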